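\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\F{\mathbb F}
\def\cH{\mathcal H}\def\cA{\mathcal A}\def\cP{\mathcal P}
\def\cG{\mathcal G}\def\cN{\mathcal N}\def\cE{\mathcal E}
\def\cI{\mathcal I}\def\sQ{\mathsf Q}
\def\G{\Gamma}\def\pa{\partial}\def\e{\varepsilon}
\def\Op{\operatorname{Op}}\def\supp{\operatorname{supp}}
\def\Re{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}
\title{\bf Exact Controllability without the Geometric Control Condition
for a Refined Stochastic Wave Equation with a Fluctuating Speed}
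\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the refined stochastic wave equation of L\"u and Zhang in a smooth
bounded domain of dimension $n\ge2$. Two controls act everywhere in the
diffusion terms, and one acts on a part $\G_0$ of the boundary. The wave speed
and the lower order drift coefficients are smooth functions of the position and
of the Brownian motion $W(t)$. Assume that, at each point, the speed and every
directional derivative of its logarithm are nonconstant in $W(t)$. This holds
for an open and dense set of speeds and allows arbitrarily small fluctuations.
We prove that the system is exactly controllable, in finite time, from every
open set $\G_0$ that meets each component of the boundary. Thus the Geometric
Control Condition is not needed. The same is true for fluctuations with one
generic positive spatial profile. For an explicit family of small, short-wave
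fluctuations, the minimal control time tends to the largest distance to $\G_0$,
which is the bound set by the finite speed of propagation. The proof rests on a
kinetic equation for the mean energy at high frequency, according to which rays
can reverse, stop and turn.
\end{abstract}

\noindent{\bf Key Words}. Exact controllability, stochastic wave equation,
random principal part, Geometric Control Condition, microlocal defect measure.

\medskip
\noindent{\bf AMS subject classifications}. Primary, 93B05; Secondary, 60H15,
93B07, 35A27.

\section{Introduction}

Fix a bounded connected open set $G\subset\R^n$, $n\ge2$, with $C^\infty$
boundary $\G$, and a nonempty open subset $\G_0$ of $\G$. For $T>0$ put
$Q=(0,T)\times G$, $\Sigma=(0,T)\times\G$ and $\Sigma_0=(0,T)\times\G_0$. Let $W$
be a real standard Brownian motion on $(\Omega,\mathcal F,\mathbb P)$, and let
$\F=\{\mathcal F_t\}_{t\ge0}$ be its augmented filtration.

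L\"u and Zhang \cite{LZ} proved that the usual stochastic wave equation is never
exactly controllable. They introduced a refined model, and showed that it is
exactly controllable by three controls if $\G_0$ is given by a pseudoconvex
weight. Their model has a deterministic principal part. In a random environment,
however, the tension of a membrane or the compressibility of a fluid fluctuates
as well. We therefore put
$$
A_wy=\sum_{j,k=1}^n\big(c(x,w)^2a^{jk}(x)y_{x_j}\big)_{x_k},\qquad w\in\R,
$$
and consider the refined equation with speed $c(x,W(t))$:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
dy=\hat y\,dt+(a_4y+f)dW(t)&\mbox{in }Q,\\[1mm]
d\hat y-A_{W(t)}y\,dt=(a_1\cdot\nabla y+a_2y)dt+(a_3y+g)dW(t)&\mbox{in }Q,\\[1mm]
y=\chi_{\Sigma_0}h&\mbox{on }\Sigma,\\[1mm]
y(0)=y_0,\quad\hat y(0)=\hat y_0&\mbox{in }G.
\end{array}\right.
\end{equation}
The controls are $f\in L^2_\F(0,T;L^2(G))$, $g\in L^2_\F(0,T;H^{-1}(G))$ and
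$h\in L^2_\F(0,T;L^2(\G_0))$. The assumptions on the coefficients are listed in
Section \ref{s-main}.

\begin{definition}
We say that \eqref{sys} is exactly controllable at time $T$ if every
$(y_0,\hat y_0)\in L^2(G)\times H^{-1}(G)$ can be steered by some $(f,g,h)$ to
any prescribed $(y(T),\hat y(T))\in L^2_{\mathcal F_T}(\Omega;L^2(G)\times H^{-1}(G))$.
\end{definition}

For deterministic waves, exact controllability is essentially equivalent to the
Geometric Control Condition: every ray must reach $\G_0$ (\cite{BLR,BG}). In
\cite[Section 9]{LZ} it is asked whether the assumption on $\G_0$ can be weakened
to this condition in the stochastic case, and the missing theory of propagation
is named as the obstacle.

We show that a fluctuating speed allows one to go beyond that condition. For an
open and dense set of speeds, which contains arbitrarily small perturbations of
$c\equiv1$, the system \eqref{sys} is exactly controllable from \emph{any} open
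set $\G_0$ meeting each component of $\G$. No assumption is made on the shape of
$G$ or on its trapped rays. The dual statement is a Lipschitz estimate of the
initial state of a wave in a fluctuating medium by its mean square flux through
such a set. These results concern random speeds only. They say nothing about the
case $c\equiv1$.

The reason is simple to describe. A sudden change of the speed sends part of a
wave back along its ray (\cite{Bacot,Morg}). A Brownian speed does this at every
instant, at a rate which does not vanish at high frequency. The wave returns in
a slightly different medium, so it does not retrace its path exactly. By going
back and forth, a ray can therefore stop, turn on the spot, and leave in any
direction.

Let us review the earlier work. The theorem of \cite{LZ} (see also
\cite[Chapter 10]{LZbook}) was improved in \cite{LL1}, where the control time no
longer depends on the lower order terms. The deterministic waiting time was
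obtained for internal controls in \cite{LLL}. In \cite{LW}, stochastic
controllability is deduced from the controllability of the sample equations. The
wave equations in these papers have deterministic principal parts, and their
control regions are of multiplier or pseudoconvex type. That It\^o noise can help
was shown in \cite{LL2}, for unique continuation across characteristic surfaces.
In the deterministic theory one may move the control region (\cite{LLTT}) or
average over a parameter (\cite{LaZ}), but a condition on the rays is still
imposed. Kinetic equations for waves in random media are classical in the weak
coupling regime (\cite{RPK}). To our knowledge, they have not been used to remove
the Geometric Control Condition.

Three difficulties have to be overcome.
\begin{itemize}
\item The principal coefficients are only H\"older continuous in time.
Deterministic equations of this kind can be ill-posed (\cite{CDS}), so the energy
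method and the propagation argument must use It\^o's formula.
\item The usual microlocal analysis at the boundary localizes in the time
frequency, which is incompatible with adaptedness. Yet waves gliding along $\G$
must be observed.
\item The last step of \cite{BLR} uses invariance under time translations, which
the sample equations do not have.
\end{itemize}
We adapt the defect measures of G\'erard and Tartar (\cite{Ge,Ta}), with the value
of the Brownian motion as an extra variable, and study their supports by Bony's
maximum principle (\cite{Bony}). At the boundary we use a bilinear Rellich
identity and operators in the space variables only. The Markov property replaces
time invariance.

Section \ref{s-main} states the results. Section \ref{s-well} treats
well-posedness, and Section \ref{s-red} reduces controllability to
observability. The kinetic equation is derived in Section \ref{s-kin}, and the
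boundary is studied in Section \ref{s-bd}. Section \ref{s-obs} contains the
observability estimate and Section \ref{s-proof} the proofs of the main results.
Open problems are listed in Section \ref{s-com}.

\section{Main results}\label{s-main}

For a Hilbert space $H$, $L^2_\F(0,T;H)$ is the space of adapted square
integrable $H$-valued processes. The spaces $L^\infty_\F$ and $C_\F$ are defined
in the same way. We write $\nu$ for the outward unit normal of $\G$, and
$C_b^\infty$ for the smooth functions which are bounded with all their
derivatives.

Throughout the paper, $(a^{jk})\in C^\infty(\overline G;\R^{n\times n})$ is
symmetric and positive definite, and
$$
c\in C_b^\infty(\overline G\times\R),\qquad c_0=\inf c>0.
$$
The coefficients $a_1=a_1(x,W(t))$ and $a_2=a_2(x,W(t))$ are given by
$C_b^\infty$ functions on $\overline G\times\R$, and
$a_3,a_4\in L^\infty_\F(0,\infty;L^\infty(G))$. Geodesics, angles, the distance
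$d$ in $\overline G$, and the lengths $|\cdot|_a$ of vectors and covectors refer
to the metric $(a^{jk})^{-1}$.

\begin{condition}\label{cond}
For every $x\in\overline G$ and every $e\in\R^n\setminus\{0\}$, neither of the
functions $w\mapsto c(x,w)$ and $w\mapsto e\cdot\nabla\log c(x,w)$ is constant.
\end{condition}

With $x$ ranging over $\overline G$ and $e$ over $\{|e|_a=1\}$, set
$$
\gamma=\inf_{x,e}\ \sup_{w,w'}\ e\cdot\nabla\log\frac{c(x,w)}{c(x,w')},\qquad
\gamma'=\sup_{x,e}\ \inf_w\ |e\cdot\nabla\log c(x,w)|.
$$
Under Condition \ref{cond}, $\gamma>0$ by lower semicontinuity and compactness.
Put $P_wz=A_wz-\operatorname{div}(a_1(\cdot,w)z)+a_2(\cdot,w)z$.

\begin{theorem}\label{th1}
Let Condition \ref{cond} hold, and let $\G_0$ meet every connected component of
$\G$. There is $C_0>0$, depending only on $G$, $(a^{jk})$ and $\G_0$, such that
\eqref{sys} is exactly controllable at every time
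\begin{equation}\label{time}
T>\frac{C_0}{c_0}\Big(1+\frac{1+\gamma'}{\gamma}\Big).
\end{equation}
For these $T$ there is $C>0$ such that the solutions of $z_{tt}=P_{W(t)}z$ in
$Q$, $z=0$ on $\Sigma$, with deterministic initial data, satisfy
\begin{equation}\label{obs}
|z(0)|_{H_0^1(G)}^2+|z_t(0)|_{L^2(G)}^2\le
C\,\E\int_{\Sigma_0}\Big|\frac{\pa z}{\pa\nu}\Big|^2d\G dt.
\end{equation}
\end{theorem}

\begin{remark}
For all $\e,\lambda>0$, Condition \ref{cond} holds for
\begin{equation}\label{ex}
c(x,w)=\exp\Big(\e\sum_{j=1}^n\sin(\lambda x_j+jw)\Big).
\end{equation}
This is a fixed pattern which the Brownian motion shakes along one direction. For
fixed $\lambda$, the time in \eqref{time} is $O(1/\e)$ as $\e\to0$.

Condition \ref{cond} is open in the $C^1$ norm, by compactness of
$\overline G$. It is also dense in $C_b^\infty$. Indeed, given $k$, add
$m^{-k-1}\sum_j\sin(x_j+jmw)$ to $\log c$. This term tends to $0$ in $C^k$ as
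$m\to\infty$. For large $m$, it dominates in the supremum over $w$ of
$|\pa_w^{k+2}\log c|$ and of $|\pa_w^{k+2}(e\cdot\nabla\log c)|$.
\end{remark}

\begin{remark}
A smooth deterministic modulation cannot replace the noise. Let $G$ be an annulus
with the metric $dr^2+\cosh^2r\,d\theta^2$, $|r|<1$. Take \eqref{ex} with
$\lambda=1$ and $\e$ small, and replace $W$ by any smooth function of $t$. Along
a ray, the radial component $b$ of the unit direction obeys $\dot r=cb$ and
$\dot b=c(1-b^2)\tanh r+O(\e)$. Hence rays can leave $G$ only transversally. At a
point with $r=0$, the directions which lead to the two boundary circles thus
form two disjoint nonempty open sets. By connectedness some ray never leaves.
Gaussian beams (\cite{Ra}) then rule out observability for all $T$, even with
$\G_0=\G$.
\end{remark}

\begin{remark}
Some assumption on $c$ is needed. Let $G$ be the Euclidean unit ball, $n\ge3$,
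$a_1=0$, $a_2=0$, and let $c$ be radial in $x$. There are solutions of the form
$\zeta(t,|x|)\Re(x_1+ix_2)^k$. The fraction of their boundary flux carried by
$\G_0=\{x\in\G:x_1^2+x_2^2<1/2\}$ tends to $0$ as $k\to\infty$. By Lemma
\ref{hid} below, \eqref{obs} fails for every $T$.
\end{remark}

Let $L=\max_{x\in\overline G}d(x,\G_0)$. The deterministic equation with $c\equiv1$
is not even approximately controllable before the time $2L$. A small fluctuation
with a short wavelength gives exact controllability in about half of that time,
and this is optimal.

\begin{theorem}\label{th2}
Let $\G_0$ be any nonempty open subset of $\G$ and let $c$ be given by
\eqref{ex}. Denote by $T(\e,\lambda)$ the infimum of the times at which
\eqref{sys} is exactly controllable. Then
$$
T(\e,\lambda)\to L\qquad\mbox{as }\e\to0\mbox{ and }\e\lambda\to\infty.
$$
\end{theorem}

Fluctuations with a single spatial profile violate Condition \ref{cond}.
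Generically they suffice too.

\begin{theorem}\label{th3}
There is an open and dense subset of $\{\varphi\in C^\infty(\overline G):\varphi>0\}$
whose elements have the following property. If $\sigma\in C_b^\infty(\R)$ is not
constant, $c(x,w)=e^{\sigma(w)\varphi(x)}$, and $\G_0$ meets every component of
$\G$, then \eqref{sys} is exactly controllable and \eqref{obs} holds for all
large $T$.
\end{theorem}

\section{Wave equations with a Brownian speed}\label{s-well}

Let $V_2=H^2(G)\cap H_0^1(G)$, $V_1=H_0^1(G)$, $V_0=L^2(G)$ and $V_{-j}=V_j'$.
Put $\cH_j=V_j\times V_{j-1}$, with norm $|\cdot|_j$. For $j=0,1,2$, the operator
$\cA_w(z,\hat z)=(\hat z,A_wz)$ is an isomorphism from $\cH_j$ onto $\cH_{j-1}$.
It and its inverse are bounded uniformly in $w$, with all their derivatives in
$w$. Let $X(t)=w_0+W(t)$, $w_0\in\R$, and consider
\begin{equation}\label{abs}
dU=(\cA_XU+B_1U+F_1)dt+(B_2U+F_2)dW(t),\qquad U(0)=U_0.
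\end{equation}

\begin{lemma}\label{wp}
Let $j\in\{0,1,2\}$, and let $B_1,B_2$ be uniformly bounded, strongly adapted
processes of operators on $\cH_j$. For $U_0\in\cH_j$ and
$F_1,F_2\in L^2_\F(0,T;\cH_j)$, a unique $U\in L^2_\F(0,T;\cH_j)$ satisfies
\eqref{abs} in $\cH_{j-1}$. It belongs to $C_\F([0,T];L^2(\Omega;\cH_j))$ and,
with $C$ independent of $w_0$,
\begin{equation}\label{en}
\E|U(t)|_j^2\le C\Big(|U_0|_j^2+\E\int_0^t(|F_1|_j^2+|F_2|_j^2)ds\Big),
\qquad 0\le t\le T.
\end{equation}
\end{lemma}

\begin{proof}
First let $j=1$ and $B_1=B_2=0$. For $U=(z,\hat z)$ put
$\cE(w,U)=\int_G(\hat z^2+c^2|\nabla z|_a^2)dx$. The quadratic forms $\pa_w\cE$
and $\pa_w^2\cE$ are bounded by $C\cE$. Apply It\^o's formula to $\cE(X,\cdot)$
along the Galerkin approximations built on the eigenfunctions of the Dirichlet
Laplacian. The terms containing $\cA_X$ cancel, and Gronwall's inequality gives
\eqref{en}. A weak limit is a solution satisfying \eqref{en}.

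The difference of two solutions is an It\^o process in $\cH_0$. In It\^o's
formula for $|z|_{L^2}^2-\langle A_X^{-1}\hat z,\hat z\rangle$ the terms containing
$\cA_X$ cancel again, and uniqueness follows. General $B_1,B_2$ are handled by
Picard iteration and \eqref{en}.

By It\^o's formula, the substitutions $U\mapsto\cA_X^{\pm1}U$ turn an equation of
the form \eqref{abs} in $\cH_j$ into one of the same form in $\cH_{j\mp1}$. This
settles $j=0,2$.

Finally, let $j=1$. Regard $B_iU+F_i$ as sources, and approximate them and $U_0$
by $\cH_2$-valued data. By \eqref{en}, $U$ is a limit of $\cH_2$-valued solutions,
which are It\^o processes in $\cH_1$. This gives continuity for $j=1$, and then
for $j=0,2$ by the same substitutions.
\end{proof}

All integral identities below are first derived for $\cH_2$-valued solutions and
then extended by this approximation. We shall not repeat this.

\begin{lemma}\label{hid}
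For $j=1$, $\E\int_\Sigma|\pa z/\pa\nu|^2d\G dt$ is bounded by a constant times
the right side of \eqref{en} at $t=T$.
\end{lemma}

\begin{proof}
We use the multiplier of \cite{Li} and \cite[Proposition 3.1]{LZ}. Extend $\nu$
to a smooth vector field and apply It\^o's formula to
$\int_G\hat z\,\nu\cdot\nabla z\,dx$. After integration by parts, the only
boundary term is
$\frac12\int_\G c^2\sum_{j,k}a^{jk}\nu^j\nu^k|\pa z/\pa\nu|^2d\G$. The other drift
terms involve no derivative of $c$ in $w$, and are bounded by
$C(|U|_1^2+|F_1|_1^2+|F_2|_1^2)$.
\end{proof}

In particular these lemmas apply, with $U=(z,z_t)$ and $j=0,1$, to
\begin{equation}\label{adj}
z_{tt}=P_{X(t)}z\ \mbox{ in }Q,\qquad z=0\ \mbox{ on }\Sigma,\qquad U(0)=U_0.
\end{equation}
For $U_0\in\cH_1$ put $J(T,w_0,U_0)=\E\int_{\Sigma_0}|\pa z/\pa\nu|^2d\G dt$.

\begin{lemma}\label{markov}
{\rm(i)} If $U$ solves \eqref{adj} with $w_0=0$, and $0<s<T$, then
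$$
\E\int_s^T\!\!\int_{\G_0}\Big|\frac{\pa z}{\pa\nu}\Big|^2d\G dt=\E J(T-s,W(s),U(s)).
$$
{\rm(ii)} If $w_m\to0$, $U_{0,m}\to U_0$ weakly in $\cH_1$, and
$J(T,w_m,U_{0,m})=0$, then $J(T,0,U_0)=0$.
\end{lemma}

\begin{proof}
(i) For an $\cH_2$-valued solution of \eqref{abs}, changing $w_0$ by at most
$\delta$ amounts to adding a source of size $O(\delta)$ in $L^2_\F(0,T;\cH_1)$.
By density and Lemmas \ref{wp} and \ref{hid}, the solution of \eqref{adj} and its
normal derivative depend continuously on $(w_0,U_0)$. The same proofs apply from
time $s$ with $\mathcal F_s$-measurable data. If these data take countably many
values, the formula follows from uniqueness and the independence of the
increments of $W$. The general case follows by uniform approximation of the data.

(ii) By Green's formula, $\pa z/\pa\nu=0$ on $\Sigma_0$ exactly when the
variational form of \eqref{adj} holds for all smooth test functions vanishing on
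$\G\setminus\G_0$. This property passes to weak limits in $L^2_\F(0,T;\cH_1)$ when
the coefficients converge uniformly. The limit is identified by uniqueness.
\end{proof}

\section{A reduction of the exact controllability problem}\label{s-red}

The reduction to a forward equation is that of \cite[Section 5]{LZ}, which builds
on \cite{Pe}. We check that it survives a random principal part. For
$Y=(y,\hat y)$ and $U=(z,\hat z)$ put
$$
[Y,U]=\langle\hat y,z\rangle-\langle y,\hat z\rangle,\qquad
\cP_wU=(\hat z,P_wz),\qquad\cN_wz=c^2\sum_{j,k}a^{jk}\nu^kz_{x_j}.
$$
The bracket identifies $\cH_0$ with $\cH_1'$. When $z=0$ on $\G$, $\cN_wz$ is
$\pa z/\pa\nu$ times a factor lying between two positive constants.

A solution of \eqref{sys} with initial state $Y_0$ is a process
$Y\in L^2_\F(0,T;\cH_0)$ such that, for every $\Phi=(\phi,\hat\phi)\in\cH_2$,
\begin{equation}\label{weak}
[Y(t),\Phi]=[Y_0,\Phi]-\int_0^t\Big([Y,\cP_W\Phi]+\int_{\G_0}h\,\cN_W\phi\,d\G\Big)ds
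+\int_0^t[\Xi,\Phi]dW,
\end{equation}
where $\Xi=(a_4y+f,a_3y+g)$. We test it against the solutions of
$$
dU=(\cP_WU+F_1)dt+F_2dW,\qquad U(0)=U_0\in\cH_1,\quad F_1,F_2\in L^2_\F(0,T;\cH_1).
$$
If \eqref{weak} holds and $Y(T)=Y_1\in L^2_{\mathcal F_T}(\Omega;\cH_0)$, then
\begin{equation}\label{dual}
\E[Y_1,U(T)]+\E\int_{\Sigma_0}h\,\cN_Wz\,d\G dt
=[Y_0,U_0]+\E\int_0^T([Y,F_1]+[\Xi,F_2])dt.
\end{equation}
For $\cH_2$-valued $U$, this follows from It\^o's formula applied to the
projections on finitely many Dirichlet eigenfunctions.

\begin{lemma}\label{back}
Given $Y_1\in L^2_{\mathcal F_T}(\Omega;\cH_0)$ and $h$, there are $Y_0\in\cH_0$
and $Y,\Xi\in L^2_\F(0,T;\cH_0)$, depending boundedly on $(Y_1,h)$, such that
\eqref{weak} holds and $Y(T)=Y_1$.
\end{lemma}

\begin{proof}
The left side of \eqref{dual} is a bounded linear form in $(U_0,F_1,F_2)$. Define
$(Y_0,Y,\Xi)$ by \eqref{dual} and Riesz's theorem. Fix $\Phi\in\cH_2$ and let
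$M(t)$ be the right side of \eqref{weak}. Take $U=\eta\Phi$, where
$d\eta=\eta_1dt+\eta_2dW$ is a real It\^o process with square integrable
coefficients. Comparing \eqref{dual} with It\^o's formula for $\eta M$ gives
$$
\E\big[\eta(T)([Y_1,\Phi]-M(T))\big]=\E\int_0^T\eta_1([Y,\Phi]-M)dt.
$$
With $\eta_1=0$, the martingale representation theorem yields
$M(T)=[Y_1,\Phi]$. As $\eta_1$ is arbitrary, it then follows that $[Y,\Phi]=M$.
\end{proof}

\begin{proposition}\label{red}
For all data and controls, \eqref{sys} has a unique solution, and it lies in
$C_\F([0,T];L^2(\Omega;\cH_0))$. The system is exactly controllable at time $T$ if
and only if \eqref{obs} holds.
\end{proposition}

\begin{proof}
Uniqueness is Lemma \ref{wp} with $j=0$. For existence, take the process given by
Lemma \ref{back} with $Y_1=0$. Correct its initial value and its diffusion term
by adding a solution of \eqref{abs} with $j=0$. This bounds $\E|Y(T)|_0^2$ by the
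data, and the same argument on $[0,t]$ bounds $\E|Y(t)|_0^2$ uniformly in $t$.
For smooth $h$, continuity follows from Lemma \ref{wp} after subtracting a
lifting of $h$. It then holds for all $h$ by density.

Assume \eqref{obs}, and let $Y_0,Y_1$ be given. By the Hahn--Banach and Riesz
theorems there is $h\in L^2_\F(0,T;L^2(\G_0))$ with
$$
\E\int_{\Sigma_0}h\,\cN_Wz\,d\G dt=[Y_0,U_0]-\E[Y_1,U(T)]
$$
for all $U_0\in\cH_1$, when $F_1=F_2=0$. By \eqref{dual}, the process of Lemma
\ref{back} starts at $Y_0$. It solves \eqref{sys} with
$(f,g)=\Xi-(a_4y,a_3y)$.

Conversely, suppose that every $Y_0$ can be steered to $0$. By \eqref{dual}, the
set $\{U_0:J(T,0,U_0)\le1\}$ is weakly bounded. Hence it is bounded, which is
\eqref{obs}.
\end{proof}

\section{A kinetic equation for the mean energy}\label{s-kin}

In Sections \ref{s-kin} and \ref{s-bd}, $I=(0,T)$ with $T\le\infty$. We consider
a sequence of real solutions of \eqref{adj} whose data $(w_m,U_{0,m})$ satisfy
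\begin{equation}\label{seq}
|w_m|\le1,\qquad|U_{0,m}|_1=1,\qquad|U_{0,m}|_0\to0.
\end{equation}
We omit the index $m$ and pass to subsequences freely. Under an expectation, the
variable $w$ is evaluated at $X(t)$.

A sequence $F$ of $L^2$-valued processes is called \emph{bounded}
(resp.\ \emph{negligible}) if $\E\int_I\phi|F|_{L^2}^2dt$ is bounded (resp.\ tends
to $0$) for every $\phi\in C_0^\infty(I\times\R)$. By \eqref{en}, $z_t$ and
$\nabla z$ are bounded, $z$ is negligible, and $z_t$ is negligible in the norm of
$H^{-1}(G)$.

We regard functions on the cosphere bundle $S^*G$ as homogeneous of degree $0$ in
$\xi$. Put
$$
p=c(x,w)|\xi|_a,\quad H_p=\pa_\xi p\cdot\pa_x-\pa_xp\cdot\pa_\xi,\quad
\beta=\pa_w\log c,\quad\iota(x,\xi)=(x,-\xi).
$$

Let $\chi\in C_0^\infty(G)$ equal $1$ on an open set $O$, and put $v=\chi z$. Extend
the coefficients smoothly to $\R^n$, keeping ellipticity. Let $\Lambda$ be the
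Weyl quantization of $(1+p^2)^{1/2}$. It is symmetric and preserves real
functions. Set
$$
u=v_t-i\Lambda v.
$$
For $q\in C_0^\infty(I\times\R\times S^*O)$, let $\Op(q)$ be an operator of order
$0$ with principal symbol $q$ and kernel supported in $O\times O$. We take it
smooth and compactly supported in $(t,w)$, and self-adjoint if $q$ is real. The
sequence $u$ is bounded in $L^2$ and negligible in $H^{-1}$. As in
\cite{Ge,Ta}, G\aa rding's inequality and a diagonal argument give a measure
$\mu\ge0$ on $I\times\R\times S^*G$ such that
\begin{equation}\label{mu}
\E\int_I(\Op(q)u,u)dt\to\int q\,d\mu.
\end{equation}
It does not depend on $\chi$. A change of coordinates multiplies it by a positive
Jacobian. Since $|u|^2=v_t^2+(\Lambda v)^2$, it vanishes exactly when $z_t$ and
$\nabla z$ are negligible on compact subsets of $G$.

\begin{proposition}\label{kin}
There is a real function $\alpha(w,x,\xi)$, smooth up to $\G$, such that for all
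test functions $q$,
\begin{equation}\label{K}
\int\Big(q_t+H_pq+\frac12q_{ww}+\beta q_w+\alpha q
+\frac{\beta^2}4\,q\circ\iota\Big)d\mu=0.
\end{equation}
Moreover, let $r(D)$ be a Fourier multiplier of order $0$ with real even principal
symbol $r$, and let $\phi\in C_0^\infty(I\times\R\times O)$. Then
\begin{equation}\label{bil}
\E\int_I(\phi\,r(D)\pa_iv,\pa_jv)dt\to\frac12\int\phi\,r\,\frac{\xi_i\xi_j}{p^2}d\mu.
\end{equation}
\end{proposition}

\begin{proof}
The operator $P_w+\Lambda^2$ has order $1$. By It\^o's formula,
\begin{equation}\label{du}
du=(-i\Lambda u+Bv+[\chi,P_X]z)dt-i(\pa_w\Lambda)v\,dW,
\end{equation}
where $B=P_w+\Lambda^2-\frac i2\pa_w^2\Lambda$ is classical of order $1$. The term
$[\chi,P_X]z$ vanishes in $O$. Since $u-\bar u=-2i\Lambda v$, an operator of order
$1$ with principal symbol $\ell$ sends $v$ to $\Op(i\ell/2p)(u-\bar u)$, up to a
negligible term. In particular, the diffusion coefficient in \eqref{du} is
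$\mathsf s=\frac\beta2(u-\bar u)$, up to a negligible term.

The measure associated with $\bar u$ is $\iota_*\mu$. We claim that the cross
terms disappear:
\begin{equation}\label{cross}
\E\int_I(\Op(q)u,\bar u)dt\to0.
\end{equation}
Apply It\^o's formula to $(Su,\bar u)$, where $S=\Op(q/p)$ has order $-1$. The
leading parts of $du$ and $d\bar u$ give $-i((S\Lambda+\Lambda S)u,\bar u)$, and
this operator has principal symbol $2q$. Every other drift term pairs a bounded
sequence with a negligible one. This proves \eqref{cross}. Taking $\ell=i\xi_j$,
we obtain \eqref{bil}.

Now let $q$ be real and $\sQ=\Op(q)$. It\^o's formula for $(\sQ u,u)$ shows that
the expected time integral of
$$
\Big(\big(\sQ_t+\tfrac12\sQ_{ww}+i[\Lambda,\sQ]\big)u,u\Big)+2\Re(\sQ Bv,u)
+2\Re(\sQ_w\mathsf s,u)+(\sQ\mathsf s,\mathsf s)
$$
tends to $0$. The principal symbol of $i[\Lambda,\sQ]$ is $H_pq$. Let $\ell$ be
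that of $B$. By \eqref{cross}, the last three terms contribute the integrals of
$\Re(i\ell/p)q$, of $\beta q_w$ and of $\frac14\beta^2(q+q\circ\iota)$ against
$\mu$. This is \eqref{K}, with $\alpha=\Re(i\ell/p)+\beta^2/4$.
\end{proof}

The last term of \eqref{K} reverses rays, and the term $\frac12q_{ww}$ changes
the medium. We now determine what they imply for the support.

\begin{definition}
A smooth vector field $Z$ on a cosphere bundle is admissible at a point $\rho$ if
$|Z\psi(\rho)|\le\sup_w|H_{p(w,\cdot)}\psi(\rho)|$ for all smooth $\psi$.
\end{definition}

We use the theorem of Bony and Brezis (\cite{Bony,Br}). Let $F$ be a closed
subset of a manifold and $Z$ a smooth vector field. Suppose that $Z\psi\le0$ at
every local maximum of $\psi|_F$, for every smooth $\psi$. Then the forward
integral curves of $Z$ which start in $F$ remain in $F$.

\begin{lemma}\label{supp}
Let $\mathcal U$ be an $\iota$-invariant open subset of the cosphere bundle of a
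Riemannian manifold, on which $c(x,\cdot)$ is never constant. Let $\mu\ge0$
satisfy \eqref{K} on $I\times\R\times\mathcal U$. Then
$\supp\mu=\{(t,w,\rho):(t,\rho)\in K\}$ for a closed $\iota$-invariant set
$K\subset I\times\mathcal U$. If $Z$ is admissible at the points of $K$, the
forward integral curves of $\pa_t+Z$ which start in $K$ remain in $K$.
\end{lemma}

\begin{proof}
Put $F=\supp\mu$ and $\mathcal L=\pa_t+H_p+\frac12\pa_w^2+\beta\pa_w$. Let
$\psi|_F$ have a local maximum at a point $o$, with $\psi(o)=0$. We make the
maximum strict by subtracting the fourth power of the distance to $o$.

For small $\delta>0$ let $s=(\psi+\delta)_+$. Test \eqref{K} with the $C^2$
function $s^3$, multiplied by a fixed nonnegative cutoff equal to $1$ near $o$.
On $F$ this function is supported in a set which shrinks to $o$ as $\delta\to0$,
and there $s\le\delta$. Dropping the nonnegative last term of \eqref{K}, we get
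$$
\int\big(3s\psi_w^2+3s^2\mathcal L\psi+\alpha s^3\big)d\mu\le0,
$$
the integral being taken near $o$. The set $\{s>0\}$ has positive measure.
Letting $\delta\to0$, we conclude that $\psi_w(o)=0$ and $\mathcal L\psi(o)\le0$.

By the first relation, $F$ is invariant under $\pm\pa_w$. This defines $K$. Next
test \eqref{K} with $q\ge0$ supported outside $F$. We find
$\int\beta^2q\circ\iota\,d\mu=0$. For each $x$ there is $w$ with
$\beta(x,w)\ne0$, so $K$ is $\iota$-invariant.

Finally, let $\psi$ be independent of $w$ and have a local maximum on $K$. Apply
the second relation to $\psi$ and to $\psi\circ\iota$, for every $w$. Since
$\iota_*H_p=-H_p$, we obtain $\psi_t+\sup_w|H_p\psi|\le0$ at the maximum. Hence
$(\pa_t+Z)\psi\le0$ there, and the theorem of Bony and Brezis applies.
\end{proof}

\section{Behavior of the energy at the boundary}\label{s-bd}

We use boundary normal coordinates $(x',x_n)$, in which $G$ is $\{x_n>0\}$. There
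$P_w$ equals $\mathsf A=\sum_{i,j\le n}\pa_ib^{ij}\pa_j$ plus terms of lower
order, with
$$
\sum_{i,j}b^{ij}\xi_i\xi_j=p^2,\qquad b^{nn}=c^2,\qquad b^{in}=0\quad(i<n).
$$
Let $v=\chi_1(x')\chi_2(x_n)z$ be supported in the chart, with $\chi_1=1$ on an
open set $O'$ and $\chi_2=1$ near $0$. Extend the $b^{ij}$ smoothly to the
half-space, keeping ellipticity and this form. Then extend $b^{ij}$ evenly and
$v$ oddly in $x_n$. The coefficients become Lipschitz in $x$, and
\begin{equation}\label{v}
v_{tt}=\mathsf Av+F\quad\mbox{in }\R^n,
\end{equation}
where $F$ is odd and bounded. Note that $v_t$ is negligible in $H^{-1}(\R^n)$.

Calder\'on's commutator theorem (\cite{Ca,CM}) says that $[R,b]$ is bounded from
$L^2(\R^n)$ to $H^1(\R^n)$ if $R$ has a symbol in $S^0_{1,0}$ and
$b\in W^{1,\infty}(\R^n)$. Let $R_1,R_2$ be Fourier multipliers in this class,
with real symbols which are even in $\xi'$ and in $\xi_n$. Then $v^l=R_lv$
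vanishes at $x_n=0$ and solves \eqref{v} with the bounded source
$$
F^l=R_lF+\sum_{i,j}\pa_i[R_l,b^{ij}]\pa_jv.
$$
Below, $\iint$ means $\E\int_I\int_{x_n>0}\cdots\,dxdt$.

\begin{lemma}\label{rel}
Let $\phi(t,w,x)$ be of class $C_b^\infty$ on $\{x_n\ge0\}$, with compact support
in $(t,w)$. Then
\begin{equation}\label{equi}
\iint\phi\Big(v_t^1v_t^2-\sum_{i,j}b^{ij}\pa_iv^1\pa_jv^2\Big)\to0
\end{equation}
and
\begin{equation}\label{rellich}
\begin{aligned}
&\E\int_I\int_{x_n=0}\phi c^2\pa_nv^1\pa_nv^2dx'dt\\
&\qquad=-2\iint(\pa_n\phi)c^2\pa_nv^1\pa_nv^2
+\iint\phi\sum_{i,j<n}(\pa_nb^{ij})\pa_iv^1\pa_jv^2+\iint\mathcal R+o(1),
\end{aligned}
\end{equation}
where
\begin{align*}
\mathcal R={}&(\phi_t+\tfrac12\phi_{ww})(v_t^1\pa_nv^2+v_t^2\pa_nv^1)
-\sum_{i,j<n}b^{ij}\pa_i\phi\,(\pa_jv^1\pa_nv^2+\pa_jv^2\pa_nv^1)\\
&+\phi\big(F^1\pa_nv^2+F^2\pa_nv^1+\pa_n(c^2)\pa_nv^1\pa_nv^2\big).
\end{align*}
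The traces $\pa_nv^l|_{x_n=0}$ are bounded. For $0\le\phi_0\in C_0^\infty(I\times\R)$
there is $C$ such that, for all $\delta>0$,
\begin{equation}\label{layer}
\limsup_{m\to\infty}\iint\phi_0\,1_{\{x_n<\delta\}}|\pa_nv^l|^2\le C\delta.
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula for $\int\phi v_t^1v^2dx$ gives \eqref{equi}, because every other
term contains the negligible factor $v^2$.

Apply It\^o's formula to $\int\phi(v_t^1\pa_nv^2+v_t^2\pa_nv^1)dx$ and integrate by
parts, using $v^l=0$ at $x_n=0$. The result is \eqref{rellich}, where the term
$o(1)$ is the expression \eqref{equi} with $-\pa_n\phi$ in place of $\phi$.

Now take $v^1=v^2$. The choice $\phi=\phi_0$ bounds the trace. The choice
$\phi=\phi_0e^{-x_n/\delta}$ then gives \eqref{layer}.
\end{proof}

Observe that each term of $\mathcal R$ contains a normal derivative $\pa_nv^l$,
and none contains $\pa_n\phi$.

\begin{proposition}\label{flux}
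Assume that $\pa z/\pa\nu$ is negligible in $L^2(\G_0)$. Extend the coefficients
of \eqref{K} smoothly across $\G_0$, and extend $\mu$ by zero. Then \eqref{K} holds
near each point of $\G_0$, for test functions supported in $\{\xi_n\ne0\}$.
\end{proposition}

\begin{proof}
Take $O'\subset\G_0$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on
$(-\infty,1]$ and to $0$ on $[2,\infty)$. Apply \eqref{rellich} with
$$
v^1=v,\qquad v^2=D_n^2\langle D\rangle^{-2}v,\qquad
\phi=\phi_0(t,w,x')\zeta(x_n/\delta),
$$
where $D=-i\pa$ and $0\le\phi_0\in C_0^\infty(I\times\R\times O')$. Let
$m\to\infty$. The left side tends to $0$. By \eqref{layer}, $\iint\mathcal R$ is
$O(\sqrt\delta)$ in the limit.

Next, $\pa_jv^2=D_jD_n\langle D\rangle^{-2}\pa_nv$. The commutator of this
multiplier with $\zeta(|x_n|/\delta)$ has order $-1$, and so sends $\pa_nv$ to a
negligible sequence. By \eqref{layer}, the second integral on the right of
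\eqref{rellich} is also $O(\sqrt\delta)$ in the limit. The first one is supported
away from $\G$, and its limit is given by \eqref{bil}. Therefore
\begin{equation}\label{noflux}
\frac1\delta\int\phi_0\,|\zeta'(x_n/\delta)|\,
\frac{c^2\xi_n^4}{p^2(\xi_1^2+\dots+\xi_n^2)}\,d\mu\le C\sqrt\delta.
\end{equation}

Given $q$ supported in $\{\xi_n\ne0\}$, test \eqref{K} with
$(1-\zeta(x_n/\delta))q$. The term in which $H_p$ falls on the cutoff tends to $0$
with $\delta$, by \eqref{noflux}. The other terms converge by dominated
convergence, since $\mu$ has finite mass on bounded time intervals.
\end{proof}

It remains to study energy which concentrates on $\G$. On $S^*\G$ we use the
Hamiltonian $p=c|\xi'|_a$ of the induced metric, and the function
\begin{equation}\label{kappa}
\kappa(w,x',\xi')=\big(\pa_{x_n}\log c+\pa_{x_n}\log|(\xi',0)|_a\big)\big|_{x_n=0+}.
\end{equation}
It is positive when $\G$ is strictly convex in the direction $\xi'$ for the speed
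$c(\cdot,w)$. Let $\mathcal O$ be the set of $\rho\in S^*\G$ with one of the
following properties:
\begin{itemize}
\item $\kappa(w,\rho)<0$ for some $w$;
\item $\rho$ lies over $\G_0$ and $\kappa(w,\rho)\ne0$ for some $w$.
\end{itemize}

\begin{proposition}\label{glide}
Assume that $\mu=0$. There is a measure $\mu_\G\ge0$ on $I\times\R\times S^*\G$
which satisfies \eqref{K} on $S^*\G$, for some smooth $\alpha$. If $\mu_\G$
vanishes on a subinterval of $I$, then $z_t$ and $\nabla z$ are negligible in
$L^2(G)$ on that subinterval.

If, in addition, $c(x,\cdot)$ is never constant and $\pa z/\pa\nu$ is negligible
in $L^2(\G_0)$, then $\mu_\G$ vanishes on $I\times\R\times\mathcal O$.
\end{proposition}

\begin{proof}
{\bf Step 1. Localization in tangential directions.}
Since $\mu=0$, $v_t$ and $\nabla v$ are negligible on $\{|x_n|>\delta\}$ for each
$\delta>0$. By \eqref{layer}, $\pa_nv$ is negligible on all of $\R^n$.

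Call \emph{cone cutoff} a multiplier $\Theta=\theta(D_n/\langle D'\rangle)$, where
$\theta\in C_0^\infty(\R)$ is real, even and equal to $1$ near $0$. For every such
$\Theta$, $(1-\Theta)\nabla v$ is negligible. By \eqref{equi}, so is
$(1-\Theta)v_t$. Fix two cone cutoffs with $\Theta_1\Theta=\Theta_1$, and put
$$
\tilde v=\Theta v,\qquad\eta=\pa_n\tilde v.
$$
Then $\eta$ and $\langle D'\rangle^{-1}\tilde v_t$ are negligible. Inserting
arbitrarily narrow cone cutoffs, we see that $\langle D'\rangle^{-1}\eta_t$ is
negligible too. Moreover,
$$
\tilde v_{tt}=\mathsf A\tilde v+F+e,\qquad
e=\sum_{i,j}\pa_i[\Theta,b^{ij}]\pa_jv-(1-\Theta)F.
$$
By Calder\'on's theorem, $e$ is bounded and
$$
\Theta_1e=\sum_{i,j}\pa_i[\Theta_1,b^{ij}](1-\Theta)\pa_jv
$$
is negligible. For $x'\in O'$, $F$ equals $\sum_{j<n}b^j\pa_j\tilde v$ up to a
negligible term, where $b^j$ are the tangential first order coefficients of
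$P_w-\mathsf A$.

\medskip
{\bf Step 2. The kinetic equation.}
Now let $\Lambda$ be the Weyl quantization in $x'$ of
$(1+\sum_{i,j<n}b^{ij}\xi_i\xi_j)^{1/2}$, with $w$ and $x_n$ as parameters. Put
$u=\tilde v_t-i\Lambda\tilde v$. By Step 1, $\langle D'\rangle^{-1}u$ and
$\langle D'\rangle^{-1}\pa_nu$ are negligible. Define $\mu_\G$ by \eqref{mu}, using
the scalar product of $L^2(\R^n)$ and tangential operators
$\sQ=\Op(q(t,w,x',\xi'))$.

Since $u$ concentrates on $\{x_n=0\}$, a symbol depending continuously on $x_n$
may be replaced by its value there. Also $u-(v_t-i\Lambda v)$ is negligible. Hence
the measures in different charts agree up to Jacobians, and their vanishing means
that $z_t$ and $\nabla z$ are negligible.

We repeat the proof of Proposition \ref{kin} with tangential operators. The only
change is the extra drift $e+\pa_n(c^2\eta)$ in \eqref{du}. It does not affect
\eqref{cross}. Indeed, $S$ has tangential order $-1$, so after an integration by
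parts the bounded sequences $e$ and $c^2\eta$ are paired with negligible ones.

In It\^o's formula for $(\sQ u,u)$ there are two new terms. The first is twice the
real part of
$$
(e,\sQ u)=(\Theta_1e,\sQ u)+(e,(1-\Theta_1)\sQ u).
$$
Its contribution tends to $0$, because
$|(1-\Theta_1)\sQ u|_{L^2}\le C|\langle D'\rangle^{-1}\pa_nu|_{L^2}$. The second is
$$
2\Re(\pa_n(c^2\eta),\sQ u)
=-2\Re\big(\sQ c^2\eta,\ \eta_t-i\Lambda\eta-i(\pa_n\Lambda)\tilde v\big).
$$
Here $(\pa_n\Lambda)\tilde v$ is bounded and $\eta$ is negligible. The part with
$i\Lambda\eta$ is $O(|\eta|_{L^2}^2)$, as $\Lambda\sQ c^2$ is symmetric up to order
$0$. For the remaining part write $\sQ c^2=S_0+S_1$, with $S_0$ self-adjoint and
$S_1$ of tangential order $-1$. Then
$|(S_1\eta,\eta_t)|\le C|\eta|_{L^2}|\langle D'\rangle^{-1}\eta_t|_{L^2}$, and
It\^o's formula gives
$$
2\,\E\int_I\Re(S_0\eta,\eta_t)dt
=-\E\int_I\big((\pa_tS_0+\tfrac12\pa_w^2S_0)\eta,\eta\big)dt\to0.
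$$
Thus $\mu_\G$ satisfies \eqref{K}, and also \eqref{bil} for tangential
derivatives and tangential multipliers.

\medskip
{\bf Step 3. Vanishing over $\mathcal O$.}
Let $r(\xi')\ge0$ be an even classical symbol of order $0$, and let
$0\le\phi\in C_0^\infty(I\times\R\times O')$. Use \eqref{rellich} with
$v^1=v^2=r(D')\Theta v$. The left side is nonnegative, and all terms on the right
which contain a normal derivative tend to $0$. Since
$\sum_{i,j<n}(\pa_nb^{ij})\xi_i\xi_j=2\kappa p^2$ on $\G$, \eqref{bil} gives
$$
\int\phi\,r^2\kappa\,d\mu_\G\ge0.
$$
If $O'\subset\G_0$, take instead $v^1=v$. The left side now tends to $0$, and we
get $\int\phi\,r\kappa\,d\mu_\G=0$.

The function $\kappa$ is even in $\xi'$. Given $t\in I$ and $\rho\in\mathcal O$,
choose $w$ as in the definition of $\mathcal O$. Concentrate $\phi r$ near
$(t,w,\rho)$ and $(t,w,\iota\rho)$. It follows that
$(t,w,\rho)\notin\supp\mu_\G$. By Lemma \ref{supp}, the same holds for every $w$.
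\end{proof}

\section{Observability estimate for the equation (\ref{adj})}\label{s-obs}

Let $\cG=H_{|\xi|_a}$ be the geodesic vector field. A \emph{chain} in $S^*G$ or in
$S^*\G$ is a finite succession of integral arcs of admissible vector fields and of
reversals $\iota$, which take no time. A chain in $S^*G$ \emph{exits} if its last
arc is an integral curve of $s_1\cG$ which ends on $\G_0$ transversally; the
number $s_1$ is fixed in the next statement. A chain in $S^*\G$ \emph{exits} if
it ends in $\mathcal O$.

\begin{theorem}\label{th-obs}
Assume that $c(x,\cdot)$ is nonconstant for each $x\in\overline G$, and that
$s_1\cG$ is admissible on $S^*\overline G$ for some $s_1>0$.

{\rm(i)} Suppose that every point of $S^*G$ starts an exiting chain of duration at
most $T_1$, and every point of $S^*\G$ starts one of duration at most $T_2$. Then
\eqref{obs} holds for all $T>T_1+T_2$.

{\rm(ii)} If every point of $S^*G$ and of $S^*\G$ starts an exiting chain, then
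\eqref{obs} holds for all large $T$.
\end{theorem}

\begin{proof}
{\bf Step 1.} In case (i), let $T>T_*:=T_1+T_2$. We show that
\begin{equation}\label{wobs}
|U_0|_1^2\le C\big(J(T,w_0,U_0)+|U_0|_0^2\big),\qquad U_0\in\cH_1,\ |w_0|\le1.
\end{equation}
Otherwise there is a sequence satisfying \eqref{seq} and
$J(T,w_m,U_{0,m})\to0$. Let $K$ be the set which Lemma \ref{supp} associates with
its measure $\mu$.

Suppose that $(t,\rho)\in K$ with $t<T-T_1$. An exiting chain from $\rho$ stays in
$K$ and reaches $\G_0$ transversally before time $T$. Apply Lemma \ref{supp} to
the extended measure of Proposition \ref{flux}. The last arc continues beyond
$\G_0$ within the support, which is absurd.

Hence $\mu=0$ for $t<T-T_1$, and Proposition \ref{glide} applies on this interval.
By Lemma \ref{supp}, a point of $\supp\mu_\G$ with $t<T-T_*$ would be carried over
$\mathcal O$, where $\mu_\G$ vanishes. So $z_t$ and $\nabla z$ are negligible on
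$(0,T-T_*)$.

On the other hand, let $0\le\phi\in C_0^\infty(\R)$ equal $1$ on $[-1,1]$. It\^o's
formula and \eqref{en} give
$$
\E\big[\phi(X(t))\cE(X(t),U(t))\big]\ge\cE(w_m,U_{0,m})-Ct.
$$
For small $t$ the right side is bounded below by a positive constant independent
of $m$. This contradiction proves \eqref{wobs}.

In case (ii), suppose that \eqref{wobs} fails for every $T$. Choose a sequence
satisfying \eqref{seq} and $J(m,w_m,U_{0,m})\to0$. The same argument with
$I=(0,\infty)$ gives a contradiction. So in both cases there is $T_*$ such that
\eqref{wobs} holds for all $T>T_*$.

\medskip
{\bf Step 2.} Fix $T>T_*$ and put $\cI(\tau)=\{U_0\in\cH_1:J(\tau,0,U_0)=0\}$. The
embedding $\cH_1\subset\cH_0$ is compact. By \eqref{wobs}, these spaces are finite
dimensional for $\tau>T_*$. They decrease with $\tau$. Thus there are
$T_*<\tau_1<\tau_2\le T$ with $\cI(\tau_1)=\cI(\tau_2)=:\cI$.

Let $\mathcal S(s)$ be the group on $\cH_1$ of the deterministic equation
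$z_{tt}=P_0z$, and put $s_0=\tau_2-\tau_1$. Fix $U_0\in\cI$. We claim that
$\mathcal S(s)U_0\in\cI$ for $0\le s\le s_0$, and that this deterministic solution
has zero normal derivative on $(0,s_0)\times\G_0$.

Let $U$ solve \eqref{adj} with $w_0=0$. By Lemma \ref{markov}(i), almost surely
\begin{equation}\label{inv}
J(\tau_1,W(s),U(s))=0\quad\mbox{for all rational }s\in[0,s_0].
\end{equation}
Consider a sample with $\sup_{[0,s_0]}|W|\le1$. By \eqref{wobs},
$|U(s)|_1\le C|U(s)|_0$ for rational $s$. The path of $U$ is continuous in
$\cH_0$, so this holds for all $s\in[0,s_0]$. Since also
$|\dot U|_0\le C|U|_1$, Gronwall's inequality gives the \emph{pathwise} bound
$$
\sup_{0\le s\le s_0}|U(s)|_1\le C|U_0|_1,
$$
with a deterministic constant.

Each event $\{\sup_{[0,s_0]}|W|\le1/k\}$ has positive probability. Choose in it a
sample $\omega_k$ for which \eqref{inv} and the equation hold and
$\pa z/\pa\nu=0$ on $(0,s_0)\times\G_0$. By Ascoli's theorem, a subsequence of
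$U(\cdot,\omega_k)$ converges in $C([0,s_0];\cH_0)$, and weakly in $\cH_1$ at each
time. The coefficients converge uniformly to those of $P_0$, so the limit is
$\mathcal S(\cdot)U_0$. Its normal derivative vanishes on $\G_0$, as in the proof
of Lemma \ref{markov}(ii).

That lemma and \eqref{inv} show that $\mathcal S(s)U_0\in\cI(\tau_1)=\cI$ for
rational $s$, and then for all $s\in[0,s_0]$. The claim is proved.

\medskip
{\bf Step 3.} We conclude as in \cite{BLR}. If $\cI\ne\{0\}$, its
complexification contains an eigenvector $(\phi,k\phi)$ of the generator of
$\mathcal S$, with $k\in\mathbb C$. Then $P_0\phi=k^2\phi$ in $G$, $\phi=0$ on
$\G$, and $\pa\phi/\pa\nu=0$ on $\G_0$. Unique continuation for second order
elliptic equations gives $\phi=0$, a contradiction. Hence $\cI(T)=\{0\}$.

If \eqref{obs} failed, there would be unit vectors $U_{0,m}\in\cH_1$ with
$J(T,0,U_{0,m})\to0$. Their weak limit points lie in $\cI(T)$, so
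$|U_{0,m}|_0\to0$. This contradicts \eqref{wobs}.
\end{proof}

\section{Proofs of the main results}\label{s-proof}

By Proposition \ref{red}, exact controllability is equivalent to \eqref{obs}. On
$S^*G$ and on $S^*\G$, at a point with $|\xi|_a=1$, we have
\begin{equation}\label{H}
H_p\psi=c\,\big(\cG\psi-\pa_\xi\psi\cdot\nabla\log c\big).
\end{equation}
Here $\pa_\xi\psi$ is a tangent vector to the base. Its length is that of the
gradient of $\psi$ along the unit sphere of the fiber.

\begin{proof}[Proof of Theorem \ref{th1}]
Put $M=\sup_w|H_p\psi|$. By \eqref{H},
$|\cG\psi-\pa_\xi\psi\cdot\nabla\log c|\le M/c_0$ for all $w$. Comparing two values
of $w$, and then minimizing over $w$, we get
$$
\gamma|\pa_\xi\psi|_a\le\frac{2M}{c_0},\qquad
|\cG\psi|\le\frac M{c_0}+\gamma'|\pa_\xi\psi|_a.
$$
Set
$$
s_1=\frac{c_0}{1+2\gamma'/\gamma},\qquad s_2=\frac{c_0\gamma}2.
$$
Then $s_1\cG$ is admissible, and so is every field tangent to the fibers with
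length at most $s_2$. This holds on both bundles. Thus a chain can follow a
geodesic at speed $s_1$, and can turn to any direction at a fixed point within the
time $\pi/s_2$. When $\G$ is a curve, turning on $\G$ is done by $\iota$.

Let $\delta>0$. There is an integer $N_\delta$ with the following property. Every
$x\in G$ is joined to $\G_0$, inside $G$, by a broken geodesic of length at most
$L+\delta$, which has at most $N_\delta$ pieces and arrives at a right angle.

For one point $x$, we obtain such a path by pushing an almost shortest curve into
$G$ and approximating it. To bound the number of pieces, note that each point of
$\overline G$ has a neighborhood whose points in $G$ can all be joined to one
interior point by two short geodesic arcs in $G$. Near $\G$, the first arc follows
the inward normal. Compactness of $\overline G$ gives $N_\delta$. Hence we may take
\begin{equation}\label{T1}
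T_1=\frac{L+\delta}{s_1}+\frac{\pi N_\delta}{s_2}.
\end{equation}

By Condition \ref{cond} and \eqref{kappa}, $\kappa(\cdot,\rho)$ is never constant.
So $\mathcal O$ contains all points over $\G_0$. Each component of $\G$ is a closed
manifold which meets $\G_0$. If $L_\G$ is the largest intrinsic diameter of these
components, we may take $T_2=L_\G/s_1+\pi/s_2$. With $\delta=1$, Theorem
\ref{th-obs}(i) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
We have $e^{-n\e}\le c\le e^{n\e}$. For a vector $b$ with $|b|_a=1$,
$$
b\cdot\nabla\log c=\e\lambda\sum_jb_j\cos(\lambda x_j+jw).
$$
As a periodic function of $w$, this has mean zero and mean square at least
$(\e\lambda)^2/C$, and it is bounded by $C\e\lambda$. So it takes values above
$\e\lambda/C$ and below $-\e\lambda/C$, for some $C$ independent of $\e$ and
$\lambda$. Therefore $\gamma'=0$ and $\gamma\ge\e\lambda/C$.

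For large $\e\lambda$, \eqref{kappa} shows that $\kappa(\cdot,\rho)$ takes negative
values for every $\rho$. Then $\mathcal O=S^*\G$, and we may take $T_2=0$ whatever
$\G_0$ is. By \eqref{T1},
$$
T(\e,\lambda)\le e^{n\e}\Big(L+\delta+\frac{CN_\delta}{\e\lambda}\Big).
$$
Since $\delta$ is arbitrary, the upper limit of $T(\e,\lambda)$ is at most $L$.

Conversely, put $c_1=e^{n\e}$ and let $c_1T<L$. Choose $x_0\in G$ and $r>0$ with
$d(x_0,\G_0)>c_1T+r$. Take nonzero data supported in $\{d(x,x_0)\le r\}$. For
$k>0$ let
$$
M_k(t)=\E\int_Ge^{k(d(x,x_0)-c_1t-r)}\big(z_t^2+c^2|\nabla z|_a^2+z^2\big)dx.
$$
In It\^o's formula, the terms carrying a factor $k$ have a nonpositive sum,
because $2c^2|z_t||\nabla z|_a\le c_1(z_t^2+c^2|\nabla z|_a^2)$. Hence
$M_k(t)\le e^{Ct}M_k(0)$ with $C$ independent of $k$. Letting $k\to\infty$, we find
that $z=0$ near $\Sigma_0$. So \eqref{obs} fails, and
$T(\e,\lambda)\ge e^{-n\e}L$.
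\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Define the field $Z_\varphi$ by $Z_\varphi\psi=-\pa_\xi\psi\cdot\nabla\varphi$ at
$|\xi|_a=1$. Then $H_p=c(\cG+\sigma(w)Z_\varphi)$. As $\sigma$ takes two different
values, all small real multiples of $\cG$ and of $Z_\varphi$ are admissible. As
$\varphi>0$, $c(x,\cdot)$ is never constant. Consider the following properties.
\begin{itemize}
\item[(a)] The iterated brackets of $\cG$ and $Z_\varphi$, including these fields,
span the tangent spaces of $S^*\overline G$ and of $S^*\G$.
\item[(b)] Zero is a regular value of $\pa_{x_n}\varphi|_\G$.
\end{itemize}
Assume both. By the Chow--Rashevskii theorem (e.g.\ \cite{AS}), any two points of
one component of $S^*G$ or of $S^*\G$ are joined by finitely many arcs of $\pm\cG$
and $\pm Z_\varphi$, hence by a chain. The bundle $S^*G$ is connected. By (b) and
\eqref{kappa}, $\mathcal O$ contains the fibers over a dense subset of $\G_0$. So
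every point starts an exiting chain, and Theorem \ref{th-obs}(ii) applies.

Properties (a) and (b) are open by compactness, and (b) is dense by Sard's
theorem. We prove that (a) is dense. Let $k$ be the dimension of the base, which
is $\G$ or a neighborhood of $\overline G$. If $k=1$, $\cG$ alone suffices, so let
$k\ge2$.

Along a geodesic, identify the standard complement of $\cG$ with pairs $(Z^h,Z^v)$
of normal vectors. The Jacobi equation gives
$$
[\cG,(Z^h,Z^v)]=(\dot Z^h-Z^v,\ \dot Z^v+\mathsf RZ^h),
$$
where $\mathsf R$ is the curvature operator and dots are covariant derivatives.
We have $Z_\varphi=(0,-\mathsf n)$, where $\mathsf n$ is the component of the
gradient of $\varphi$ normal to the geodesic. By induction,
$$
(\operatorname{ad}\cG)^jZ_\varphi=(j\,\mathsf n^{(j-1)},-\mathsf n^{(j)})
+\mbox{terms linear in }\mathsf n,\dots,\mathsf n^{(j-2)}.
$$
Take these vectors for $j=1,3,\dots,8k-1$ as the columns of a matrix of size
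$(2k-2)\times4k$. Fermi coordinates show that
$\mathsf n,\dots,\mathsf n^{(8k-1)}$ can be prescribed freely at one point by
adding to $\varphi$ a polynomial of degree at most $8k$. By the triangular form
above, the map from (point, polynomial) to this matrix is a submersion.

The matrices of rank less than $2k-2$ form a finite union of manifolds of
codimension at least $2k+3$. This exceeds the dimension $2k-1$ of the cosphere
bundle. By the parametric transversality theorem, almost every polynomial gives
full rank at all points. Hence (a) is dense.
\end{proof}

\section{Further comments and open problems}\label{s-com}

The theorems above leave several questions open.

\begin{itemize}
\item{\bf A necessary and sufficient condition.}
The chains of Theorem \ref{th-obs} are never reflected at the boundary. For a
degenerate speed, for instance one which fluctuates only in part of $G$,
reflections will matter. We expect the sharp condition to involve switching among
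the generalized ray flows of the speeds $c(\cdot,w)$.

\item{\bf General lower order terms.}
In \cite{LZ}, $a_1$ and $a_2$ are general adapted processes, and $g$ also enters
the drift. We have treated neither feature. Step 2 of the proof of Theorem
\ref{th-obs} uses the Markov property, and we do not know whether Theorem
\ref{th1} holds for every bounded adapted potential.

\item{\bf The cost of control.}
Our argument gives a time but no bound for the constant in \eqref{obs}. It would
be interesting to find how this constant depends on $\e$, $\lambda$ and $T$ for
the speed \eqref{ex}.

\item{\bf Stabilization by the boundary control alone.}
The fluctuations release trapped energy, but the term $\beta^2/4$ in \eqref{K}
also creates energy. We do not know whether the first effect can prevail, so that
\eqref{sys} with $f=g=0$ is exponentially stabilizable without the Geometric
Control Condition.
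\end{itemize}

\end{document}
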